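\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}

\begin{document}
\title{The communication cost of one-round\\ principal component analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lazy stochastic principal component analysis (Lazy SPCA) handles a distributed dataset in one round: each slice of the data sends a small matrix, and the matrices are added. We determine how well any one-round method can do. Suppose the data have $n$ features, $S$ slices, and squared singular values at most $\lambda_1,\lambda_2,\dots$. We prove that squared spectral error of order $\delta$ costs on the order of $n\sum_{\lambda_i\ge\delta/S}\log(1+\lambda_i^2/\delta^2)$ bits per slice. The formula holds for every spectrum, with absolute constants, and is attained by rounding the Lazy SPCA sketch. For the Frobenius norm we prove a tight trade-off: coming within a factor $1+\epsilon$ of the best $k$-dimensional subspace, using $d\ge k$ dimensions, costs $\Theta(nk^2/(\epsilon d))$ bits per slice plus a precision term. Lazy SPCA reaches this accuracy with $O(k/\sqrt\epsilon)$ columns, the point where the size of the sketch equals the size of the output.
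\end{abstract}

\section{One-Round Dimensionality Reduction}

A large dataset $X\in\R^{m\times n}$ is often stored as horizontal slices $X_1,\dots,X_S$ on separate machines. In a \emph{one-round protocol of cost $b$}, each slice is encoded in $b$ bits, and a coordinator computes from the $S$ messages an orthogonal projector $P$ with $XP\approx X$. The parties share random coins and may compute without limit.\footnote{The number of samples is arbitrary and slices may be empty. We assume $n\ge2$ and $S\le2^n$; the second condition only serves to make scale exponents cheap to send.} Every mergeable summary \cite{mergeable} is such a protocol, because the coordinator can do the merging.

Write $A=X^TX$ and $A_s=X_s^TX_s$, so that $A=\sum_sA_s$. Table~\ref{symbols} collects the notation.

\begin{table}[h]
\centering
\caption{Notation}\label{symbols}
\begin{tabular}{ll}
$\|\cdot\|,\ \|\cdot\|_F,\ \|\cdot\|_1$ & Spectral, Frobenius and trace norms\\
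$\lambda_i(M),\ \sigma_i(M)$ & $i$th largest eigenvalue and singular value\\
$T_k(X)$ & Least squared Frobenius error at rank $k$, namely $\sum_{i>k}\lambda_i(A)$\\
$\mathcal X(\lambda)$ & Datasets with $\lambda_i(A)\le\lambda_i$ for all $i$, where $\lambda_1\ge\dots\ge\lambda_n\ge0$ are given\\
$\Phi(A,\delta)$ & $\log\det(I+A^2/\delta^2)$, with natural logarithms\\
$c,\ C$ & Positive absolute constants, which may change between occurrences
\end{tabular}
\end{table}

\subsection{Local PCA and Frequent Directions}
The standard one-round methods send leading local principal components \cite{fss,liang} or a Frequent Directions sketch \cite{fd}. They use $O(nk/\epsilon)$ numbers per slice to obtain $\|X-XP\|_F^2\le(1+\epsilon)T_k(X)$. Frequent Directions also approximates $A$ to spectral error $\delta$ using $k+T_k(X)/\delta$ rows. Huang et al.\ \cite{huang} reduce the total communication for this type of guarantee by sampling local singular vectors. If further rounds are allowed, the Frobenius cost drops to $O(nk)$ numbers per slice plus a term independent of $n$ \cite{bwz}. A separate literature treats slices drawn independently from one distribution \cite{fan}; here the slices are arbitrary.

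\subsection{Lazy SPCA}
Wojnowicz, Nguyen, Li and Zhao \cite{lazy} removed the QR step from stochastic PCA \cite{hmt}. In their method each slice forms $F_s=(X_s\Omega)^TX_s$ for a shared random matrix $\Omega\in\R^{n\times l}$, which we take to be standard Gaussian. The sum
\begin{equation}\label{sketch}
Y=\sum_sF_s^T=A\Omega
\end{equation}
will be called the \emph{lazy sketch}. Its leading left singular vectors define $P$. They showed that the range of $Y$ is the subspace found by stochastic PCA, and argued that the method is better suited to distributed data. This leaves open whether some other message would be better still.

\subsection{Lower bounds}
Woodruff \cite{woodruff} proved that Frobenius error $1+\epsilon$ requires $\Omega(nk/\epsilon)$ bits when the output has rank $k$. The closest work to ours is that of Price and Xun \cite{px}. They showed that a mergeable summary needs $\Omega(n^2/R^2)$ bits to find the top eigenvector when $\lambda_1/\lambda_2=R$, extending a bound for linear sketches \cite{liw}. Their idea of hiding one common sample in every slice underlies our lower bounds. These results concern particular spectra and output ranks. We know of no earlier characterization for general spectra, numbers of slices, or output dimensions.

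\subsection{The cost of one round}
Our main result (Proposition~\ref{spectral}) is that squared spectral error of order $\delta$ on $\mathcal X(\lambda)$ costs on the order of $n\Phi_S(\lambda,\delta)$ bits per slice, where
\begin{equation}\label{phi}
\Phi_S(\lambda,\delta)=\sum_{i:\ \lambda_i\ge\delta/S}\log\Big(1+\frac{\lambda_i^2}{\delta^2}\Big).
\end{equation}
For $S=1$ this is the cost of describing the directions above the error level. The terms with $\delta/S\le\lambda_i<\delta$ are the price of distributing the data. It follows that, once $S\ge\sqrt n$, unmodified Lazy SPCA with $O(nk+b)$ numbers matches the error of every $b$-bit protocol up to a constant, on every class $\mathcal X(\lambda)$ (Corollary~\ref{lazyopt}).

Our second result (Proposition~\ref{frobenius}) settles the Frobenius norm for output dimension $d\ge k$. Apart from a precision term, the cost multiplied by $d$ is $\Theta(nk^2/\epsilon)$. Lazy SPCA without truncation has relative excess error $O(k^2/l^2)$ (Proposition~\ref{lazyfrob}), which places it on this curve up to the word length.

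\section{THEORY}

\subsection{Overview}
The argument has four steps.
\begin{enumerate}
\item A lazy sketch can be decoded after it has been perturbed by $\delta\sqrt l$ in spectral norm (Lemma~\ref{decode}).
\item Each slice rounds its sketch to the finest grid that its bit budget allows.
\begin{enumerate}
\item The number of possible messages is controlled by a log-determinant (Lemma~\ref{count}).
\item The slices choose their grids without coordination, yet the total rounding variance is controlled by the spectrum of $A$ alone (Lemma~\ref{share} and Proposition~\ref{round}).
\end{enumerate}
\item A sample shared by many slices cannot be recognized inside any one of them (Lemma~\ref{hide}). Spreading it over all scales of the spectrum gives the matching lower bound (Proposition~\ref{spectral}).
\item Spare output dimensions can absorb the slices that are hardest to sketch. The variance gained on those slices pays for the sketching error on the others (Proposition~\ref{frobenius}).
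\end{enumerate}

We use the following standard facts \cite{ds,hmt,vershynin}. Let $G$ be an $a\times l$ standard Gaussian matrix.
\begin{itemize}
\item[(F1)] The event $\|G\|>\sqrt a+\sqrt l+t$ has probability at most $e^{-t^2/2}$. For $a\le l$, so does the event $\sigma_a(G)<\sqrt l-\sqrt a-t$.
\item[(F2)] $\E\|BG\|\le\|B\|_F+\sqrt l\,\|B\|$ for every fixed $B$.
\item[(F3)] If a random $n\times l$ matrix $N$ satisfies $\E e^{t\,x^TNy}\le e^{t^2\nu/2}$ for all unit $x,y$ and real $t$, then $\|N\|\le C\sqrt{\nu(n+l)}$ with probability at least $0.99$.
\item[(F4)] $\Pr(\chi_a^2\le xa)\le(ex)^{a/2}$ for $x>0$.
\end{itemize}
We also use $\min\{1,x\}\le2\log(1+x)$ for $x\ge0$, and
\begin{equation}\label{tangent}
\log\det(B+D)\le\log\det B+\tr(B^{-1}D)\qquad(B\succ0,\ D\succeq0).
\end{equation}

\subsection{Decoding a perturbed lazy sketch}

\subsubsection{Construction}
Let $M\succeq0$ be a fixed $n\times n$ matrix, let $1\le j\le n$ and $l\ge100j$, and let $\Omega,\Psi$ be independent $n\times l$ standard Gaussian matrices. We are given approximations $\tilde Y$ to $M\Omega$ and $\tilde Y'$ to $M\Psi$, with $\tilde Y$ independent of $\Psi$. Let the columns of $Q$ be the $j$ leading left singular vectors of $\tilde Y$, and define
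\begin{equation}\label{mhat}
\widehat M=\text{symmetric part of }\ \tilde Y'(Q^T\Psi)^+Q^T .
\end{equation}
This is the two-sketch reconstruction of \cite{cw,tyuc}. The next lemma adapts the usual analysis \cite{hmt} to perturbed sketches.

\subsubsection{Theoretical results}
\begin{Lemma}\label{decode}
Suppose $\lambda_i(M)\le\delta$ for $i>j$ and $\sum_{i>j}\lambda_i(M)^2\le l\delta^2$. Outside an event of probability $0.03$, the following hold.
\begin{itemize}
\item[(a)] If $\|\tilde Y-M\Omega\|\le\delta\sqrt l$, then $\|(I-QQ^T)M\|\le C\delta$.
\item[(b)] If also $\|\tilde Y'-M\Psi\|\le\delta\sqrt l$, then $\|\widehat M-M\|\le C\delta$.
\end{itemize}
\end{Lemma}
\begin{proof}
Write $M=V\Lambda V^T+M_2$, where the first term contains the $j$ leading eigenpairs. Put $P=QQ^T$ and $D=M(I-P)$. By (F1), (F2) and Markov's inequality, outside an event of probability $0.03$ we have $\sigma_j(V^T\Omega)\ge\sqrt l/2$, $\sigma_j(Q^T\Psi)\ge\sqrt l/2$, and
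\[
\|M_2\Omega\|\le200\,\delta\sqrt l,\qquad \|D\Psi\|\le100\big(\|D\|_F+\sqrt l\,\|D\|\big).
\]
In case (a), $\eta:=\|\tilde Y-V\Lambda V^T\Omega\|\le201\delta\sqrt l$. Since $\|(I-P)\tilde Y\|=\sigma_{j+1}(\tilde Y)\le\eta$, we get $\|(I-P)V\Lambda V^T\Omega\|\le2\eta$. Multiplying by $(V^T\Omega)^+$ gives $\|(I-P)V\Lambda\|\le804\delta$. Hence $\|D\|\le C\delta$ and $\|D\|_F^2\le j(804\delta)^2+l\delta^2\le Cl\delta^2$.

In case (b),
\[
\tilde Y'(Q^T\Psi)^+Q^T-M=(D\Psi+\tilde Y'-M\Psi)(Q^T\Psi)^+Q^T-D
\]
has norm at most $C\delta$. Taking the symmetric part does not increase the norm.
\end{proof}

\subsection{Rounding the lazy sketch}\label{rounding}

\subsubsection{Construction}
Fix $\delta>0$ and a budget $\phi\ge1$. Put $j=\min\{n,\lceil2\phi\rceil\}$ and $l=100j$. Slice $s$ computes $Y_s=A_s\Omega$ and finds the smallest $\theta_s\in\{2^i\delta^2/S:0\le i\le n+20\}$ such that
\begin{equation}\label{grid}
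\log\det\Big(I+\frac{Y_s^TY_s}{l\theta_s}\Big)\le18\phi .
\end{equation}
If there is none, it reports failure. Otherwise it sets $\tau_s=\sqrt{l\theta_s/n}$ and rounds each entry of $Y_s/\tau_s$ to an adjacent integer, independently and without bias.\footnote{Unbiased rounding is a standard tool in distributed averaging \cite{suresh}. The point here is the choice of grid (\ref{grid}).} It sends $\theta_s$ and the resulting integer matrix $Z_s$. The coordinator forms $\tilde Y=\sum_s\tau_sZ_s$. The same steps, with $\Psi$ and fresh coins, give $\tilde Y'$. The estimate $\widehat A$ is then defined by (\ref{mhat}).

\subsubsection{Counting the messages}
For $W\in\R^{n\times l}$ let $f(W)=\log\det(I+W^TW/n)$.

\begin{Lemma}\label{count}
If all entries of $U$ lie in $[-1,1]$, then $f(W+U)\le f(W)+2l$. For $L\ge0$, at most $\exp(C(n+l)(L+l))$ integer matrices $Z$ satisfy $f(Z)\le L$.
\end{Lemma}
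\begin{proof}
We have $I+(W+U)^T(W+U)/n\preceq2(I+W^TW/n+U^TU/n)$. By (\ref{tangent}),
\[
f(W+U)\le l\log2+f(W)+\|U\|_F^2/n\le f(W)+2l .
\]
So the unit cubes centered at the matrices being counted lie in $\{f\le L+2l\}$. Their number is at most
\[
e^{(n+l)(L+2l)}\int e^{-(n+l)f(W)}\,dW .
\]
To bound the integral, write $w_1,\dots,w_l$ for the columns of $W$, put $B_t=I_n+\frac1n\sum_{i\le t}w_iw_i^T$, and let $J_t(a)=\int(\det B_t)^{-a}\,dw_1\cdots dw_t$, with $J_0=1$. We have $\det B_t=\det B_{t-1}\,(1+w_t^TB_{t-1}^{-1}w_t/n)$. Substituting $w_t=B_{t-1}^{1/2}w$ gives
\[
J_t(a)=J_{t-1}(a-\tfrac12)\int_{\R^n}(1+\|w\|^2/n)^{-a}\,dw .
\]
For $a\ge n$ the last integral is at most $(\pi n)^{n/2}\Gamma(n/2)/\Gamma(n)\le C^n$. Therefore $\int e^{-(n+l)f}=J_l(n+l)\le C^{nl}$.
\end{proof}

\subsubsection{Sharing the error among slices}
Giving every slice the tolerance $\delta/\sqrt S$ would make the cost grow with $S$. The next lemma finds tolerances that avoid this. They are used only in the analysis.

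\begin{Lemma}\label{share}
If $\Phi(A,\delta)\le\phi$, there are $\delta_s>0$ with $\sum_s\delta_s^2\le3\delta^2$ and $\Phi(A_s,\delta_s)\le17\phi$ for every $s$.
\end{Lemma}
\begin{proof}
Let a superscript $+$ denote compression to the span of the eigenvectors of $A$ with eigenvalue at least $\delta$. Let a superscript $-$ denote compression to the orthogonal complement. The hypothesis implies that $A^+$ has dimension at most $2\phi$, that $2\log\det(A^+/\delta)\le\phi$, and that $\|A^-\|_F^2\le2\phi\delta^2$. Define
\[
h_s=\frac{\tr((A^+)^{-1}A_s^+)}{2\phi},\qquad
\delta_s^2=\delta^2h_s^2+\frac{\|A_s^-\|_F^2}{2\phi}+\frac{\delta^2}{S}.
\]
Then $\sum_sh_s\le1$. Positive semidefinite matrices have nonnegative inner products, so $\sum_s\|A_s^-\|_F^2\le\|A^-\|_F^2$. Hence $\sum_s\delta_s^2\le3\delta^2$.

Next, $A_s\preceq2(A_s^+\oplus A_s^-)$, and $\Phi$ increases with each eigenvalue. Thus $\Phi(A_s,\delta_s)\le\Phi(2A_s^+,\delta_s)+\Phi(2A_s^-,\delta_s)$. The second term is at most $4\|A_s^-\|_F^2/\delta_s^2\le8\phi$. For the first, use $1+x^2\le(1+x)^2$, then $I\preceq A^+/\delta$, then (\ref{tangent}):
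\[
\Phi(2A_s^+,\delta_s)\le2\log\det\Big(\frac{A^+}{\delta}+\frac{2A_s^+}{\delta_s}\Big)
\le\phi+\frac{4\delta}{\delta_s}\,2\phi h_s\le9\phi .\qedhere
\]
\end{proof}

\subsubsection{Theoretical results}
\begin{Proposition}\label{round}
\emph{(Rounded lazy sketch)} The protocol above has cost at most $Cn\phi$. Whenever $\Phi(A,\delta)\le\phi$, it satisfies $\|\widehat A-A\|\le C\delta$ with probability at least $0.9$.
\end{Proposition}
\begin{proof}
Condition (\ref{grid}) says that $f(Y_s/\tau_s)\le18\phi$, so $f(Z_s)\le18\phi+2l$. Since $l\le100n$ and $l\le300\phi$, Lemma~\ref{count} shows that $Z_s$ can be named in $Cn\phi$ bits. The choice of $\theta_s$ takes $O(\log n)$ bits.

Take $\delta_s$ from Lemma~\ref{share}. Put $M_s=Y_sY_s^T/l$, which has mean $A_s^2$, and
\[
\xi_s=\phi^{-1}\tr\big((\delta_s^2I+A_s^2)^{-1}M_s\big).
\]
Since $x/(1+x)\le\log(1+x)$, we have $\E\xi_s\le17$. For every positive $\theta\ge\xi_s\delta_s^2$, inequality (\ref{tangent}) gives
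\[
\log\det\Big(I+\frac{M_s}\theta\Big)\le\log\det\Big(I+\frac{A_s^2}{\delta_s^2}+\frac{M_s}\theta\Big)\le17\phi+\frac{\delta_s^2\,\phi\,\xi_s}{\theta}\le18\phi .
\]
So every such $\theta$ satisfies (\ref{grid}). With probability $0.99$ we have $\sum_s\xi_s\delta_s^2\le5100\,\delta^2$. In that event no slice fails, and
\[
\sum_s\theta_s\le\sum_s(2\xi_s\delta_s^2+\delta^2/S)\le C\delta^2 .
\]
Given $\Omega$, the rounding errors are independent and centered, and those of slice $s$ are bounded by $\tau_s$. By Hoeffding's lemma, (F3) applies with $\nu=\sum_s\tau_s^2\le Cl\delta^2/n$. Thus $\|\tilde Y-A\Omega\|\le C\delta\sqrt l$ with probability at least $0.98$, and the same holds for $\tilde Y'$.

Finally, if $j<n$, then $\sum_i\min\{1,\lambda_i(A)^2/\delta^2\}\le2\phi\le j$. This gives the spectral hypotheses of Lemma~\ref{decode}, which are void if $j=n$. Apply that lemma with $C\delta$ in place of $\delta$.
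\end{proof}

\subsection{Hiding samples among the slices}

\subsubsection{Construction}
Let $V$ be an $a\times n$ standard Gaussian matrix. For $s\le S'$, slice $s$ receives a list of $N_s$ matrices of the same shape. One of them, in a uniformly random position, equals $V$, and the others are fresh standard Gaussian matrices. All choices are independent. For $a=1$ and equal $N_s$, this construction and the information bound below are those of Price and Xun \cite{px}.

If $P$ is a fixed projector of rank at most $n/2$, then $\|V(I-P)\|_F^2$ is $\chi^2$ with at least $an/2$ degrees of freedom. By (F4),
\begin{equation}\label{ball}
\Pr\big(\|V(I-P)\|_F^2\le x\,an\big)\le(2ex)^{an/4}\qquad(x>0).
\end{equation}
We fix $\gamma=e^{-11}/2$. By (F1), a standard Gaussian matrix with $n$ columns and at most $n$ rows has squared norm at most $36n$ with probability at least $0.99$.

\subsubsection{Theoretical results}
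\begin{Lemma}\label{hide}
Suppose a one-round protocol of cost $b$ returns a projector $P$ of rank at most $n/2$, and $\|V(I-P)\|_F^2\le\gamma an$ with probability at least $0.6$. Then $b\sum_s1/N_s\ge an$.
\end{Lemma}
\begin{proof}
Fix the coins so that the success probability is still at least $0.6$. Let $G_1,\dots,G_{N_s}$ be the list of slice $s$, let $J$ be the position of $V$, and let $\mathsf m_s$ be the message. The list is i.i.d., and $J$ is independent of the list. Also $J$ is independent of $V$. So the mutual information satisfies
\[
I(V;\mathsf m_s)\le I(V;\mathsf m_s\mid J)=\frac1{N_s}\sum_iI(G_i;\mathsf m_s)\le\frac b{N_s}.
\]
The messages are independent given $V$. Hence $I(V;P)\le b\sum_s1/N_s$.

If $P$ were independent of $V$, the success probability would be at most $e^{-2.5an}$, by (\ref{ball}). The data-processing inequality, applied to the indicator of success, gives $I(V;P)\ge0.6\cdot2.5\,an-\log2\ge an$.
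\end{proof}

\subsection{Spectral error}

\subsubsection{Discarding small local components}
Let $A_s'$ be $A_s$ with its eigenvalues of size at most $2\delta/S$ set to zero, and let $A'=\sum_sA_s'$. Then $0\preceq A-A'\preceq2\delta I$.

\begin{Lemma}\label{trim}
If $X\in\mathcal X(\lambda)$, then $\Phi(A',\delta)\le3\Phi_S(\lambda,\delta)$.
\end{Lemma}
\begin{proof}
Since $\Phi_S$ is monotone in $\lambda$, we may assume $\lambda_i=\lambda_i(A)$. Put $\eta=\delta/S$. Let $\Pi_1,\Pi_2,\Pi_3$ be the spectral projectors of $A$ for $[\delta,\infty)$, $[\eta,\delta)$ and $[0,\eta)$, and let $k_0=\rank\Pi_1$.

The matrix $\Pi_2A_s\Pi_2$ has at most $\tr(\Pi_2A_s)/\eta$ eigenvalues above $\eta$. If $x$ is orthogonal to the corresponding eigenvectors and $\Pi_1x=0$, then
\[
x^TA_sx\le2x^T\Pi_2A_s\Pi_2x+2x^T\Pi_3A\Pi_3x\le2\eta\|x\|^2 .
\]
Thus $\rank A_s'\le k_0+\tr(\Pi_2A_s)/\eta$, and $\rank A'\le Sk_0+\tr(\Pi_2A)/\eta$.

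Now $\lambda_i(A')\le\lambda_i$. The indices with $\lambda_i\ge\eta$ contribute at most $\Phi_S$ to $\Phi(A',\delta)$. The others contribute at most
\[
\frac{\eta^2}{\delta^2}\rank A'\le k_0+\sum_{\eta\le\lambda_i<\delta}\frac{\lambda_i^2}{\delta^2}\le2\Phi_S .\qedhere
\]
\end{proof}

\subsubsection{Theoretical results}
Fix $\lambda$, $S$ and $1\le k\le n/2$. Let $b^*(\delta)$ be the least cost of a one-round protocol whose output has rank at most $k$ and satisfies $\|X-XP\|^2\le\delta$ with probability at least $2/3$, for every $X\in\mathcal X(\lambda)$ and every division of $X$ into $S$ slices. The task is impossible for $\delta<\lambda_{k+1}$, where we set $b^*=\infty$, and trivial for $\delta\ge\lambda_1$.

\begin{Proposition}\label{spectral}
\emph{(Cost for every spectrum)} There are absolute constants $0<c<1<C$ such that, for every positive $\delta\in[\lambda_{k+1},\lambda_1]$,
\[
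b^*(C\delta)\le C\,n\,\Phi_S(\lambda,\delta)\qquad\text{and}\qquad b^*(c\delta)\ge c\,n\,\Phi_S(\lambda,\delta).
\]
\end{Proposition}
\begin{proof}
\emph{Upper bound.} Apply Proposition~\ref{round} to the matrices $A_s'$, with $\phi=3\Phi_S\ge3\log2$. By Lemma~\ref{trim}, $\|\widehat A-A\|\le C\delta$ with probability at least $0.9$. Let $P$ project onto the $k$ leading eigenvectors of $\widehat A$. Every unit vector $x$ with $Px=0$ has
\[
x^TAx\le\lambda_{k+1}(\widehat A)+C\delta\le\lambda_{k+1}+2C\delta .
\]

For the lower bound, consider a protocol of cost $b$ and error $c\delta$, where $c=\gamma/72$. We have $\Phi_S\le\Phi^++\Sigma/\delta^2$, where
\[
\Phi^+=\sum_{\lambda_i\ge\delta}\log(1+\lambda_i^2/\delta^2)\ge\log2,\qquad \Sigma=\sum_{\delta/S\le\lambda_i<\delta}\lambda_i^2 .
\]

\emph{Eigenvalues above $\delta$.} Give a single slice the rows $\sqrt{\lambda_i/(36n)}\,g_i^T$, one for each $\lambda_i\ge\delta$, where the $g_i$ are independent standard Gaussian vectors. This dataset lies in $\mathcal X(\lambda)$ with probability at least $0.99$. Success forces $\|(I-P)g_i\|^2\le36cn\delta/\lambda_i$ for all these $i$. For fixed coins there are at most $2^b$ outputs. So (\ref{ball}) and a union bound give
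\[
0.6\le2^b\prod_{\lambda_i\ge\delta}\big(e^{-10}\delta/\lambda_i\big)^{n/4}.
\]
Hence $b\ge\frac n4\sum_{\lambda_i\ge\delta}(1+\log(\lambda_i/\delta))\ge n\Phi^+/8$. This finishes the proof if $\Sigma<4\delta^2$.

\emph{Eigenvalues below $\delta$.} Suppose $\Sigma\ge4\delta^2$, and put $\theta=\Sigma/(4\delta)\ge\delta$. We cut the index interval $\mathcal I=\{i:\delta/S\le\lambda_i<\delta\}$ into blocks. Start from $i_1=\min\mathcal I\ge2$. As long as $i_s\in\mathcal I$, set
\[
n_s=\lceil\theta/\lambda_{i_s}\rceil,\qquad i_{s+1}=i_s+n_s .
\]
Block $s$ contributes at most $n_s\lambda_{i_s}^2\le2\theta\lambda_{i_s}$ to $\Sigma$. Therefore $\sum_{s:\,i_s\in\mathcal I}\lambda_{i_s}\ge2\delta$.

For $i_{s+1}\in\mathcal I$ define the weight $w_s=\lambda_{i_{s+1}}$. Because $\lambda_{i_1}<\delta$, the weights sum to more than $\delta$. Let $S'$ be the first index for which $W=w_1+\dots+w_{S'}\ge\delta$. Each weight lies in $[\delta/S,\delta)$, so
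\[
S'\le S,\qquad W<2\delta,\qquad
\sum_{s\le S'}\frac1{n_s}\le\frac{\lambda_{i_1}+w_1+\dots+w_{S'-1}}\theta\le\frac{8\delta^2}\Sigma .
\]
Use the hiding construction with $a=1$ and $N_s=n_s+1$, and multiply slice $s$ by $\sqrt{w_s/(72n)}$. Then
\[
A=\frac{G^TDG}{72n},\qquad D=\diag(W,\,w_1I_{n_1},\dots,w_{S'}I_{n_{S'}}),
\]
where $G$ is the standard Gaussian matrix of distinct rows, with $V$ first.

Match the entry $W$ of $D$ with the index $1$, and match the $n_s$ entries $w_s$ with the indices $i_s,\dots,i_{s+1}-1$. These indices are distinct and at most $n$, and an entry matched with $i$ is at most $2\lambda_i$. Hence $G$ has at most $n$ rows, and $X\in\mathcal X(\lambda)$ whenever $\|G\|^2\le36n$.

Finally, $\|X-XP\|^2\ge W\|V(I-P)\|_F^2/(72n)$. So success implies $\|V(I-P)\|_F^2\le\gamma n$. Lemma~\ref{hide} gives $b\ge n\Sigma/(8\delta^2)$. Averaging this with $b\ge n\Phi^+/8$ completes the proof.
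\end{proof}

With many slices the cut-off in (\ref{phi}) is immaterial, and the two bounds meet at the same error level.

\begin{Corollary}\label{logdet}
If $S\ge\sqrt n$ and $\delta>0$ satisfies $C\lambda_{k+1}\le\delta\le c\lambda_1$, then
\[
b^*(\delta)=\Theta\big(n\log\det(I+\Lambda^2/\delta^2)\big),\qquad\Lambda=\diag(\lambda).
\]
\end{Corollary}
\begin{proof}
Apply Proposition~\ref{spectral} at $\delta/C$ and at $\delta/c$. The terms omitted from (\ref{phi}) sum to at most $n/S^2\le1$, whereas $\Phi_S\ge\log2$. Rescaling $\delta$ by a constant changes the full sum by at most a constant factor.
\end{proof}

\begin{Corollary}\label{lazyopt}
\emph{(Optimality of Lazy SPCA)} Let $S\ge\sqrt n$ and $\delta>0$. Suppose some one-round protocol of cost $b$ attains error $\delta$ at rank $k$ on $\mathcal X(\lambda)$. Then Lazy SPCA with $l\ge C(k+b/n)$ columns, truncated to rank $k$, has $\|X-XP\|^2\le C\delta$ with probability at least $0.97$ for every $X\in\mathcal X(\lambda)$.
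\end{Corollary}
\begin{proof}
Necessarily $\lambda_{k+1}\le\delta$. Put $\delta'=\delta/c$; there is nothing to prove if $\delta'>\lambda_1$. Otherwise $\Phi_S(\lambda,\delta')\le b/(cn)$ by Proposition~\ref{spectral}, and
\[
\sum_{i>k}\lambda_i^2\le\delta'^2\big(2\Phi_S(\lambda,\delta')+n/S^2\big)\le l\delta'^2 .
\]
Apply Lemma~\ref{decode}(a) with $j=k$ and $\tilde Y=A\Omega$, and use $\|X-XP\|^2\le\|(I-P)A\|$.
\end{proof}

The competing protocol here may be designed for $\lambda$. Lazy SPCA uses no such knowledge.

\subsection{Frobenius error}\label{frobsection}
We now let $P$ have rank up to $d\ge k$, and ask for
\begin{equation}\label{goal}
\|X-XP\|_F^2\le T_k(X)+\epsilon\qquad\text{whenever }T_k(X)\le1\text{ and }\|X\|_F^2\le K .
\end{equation}
When the data are scaled so that $T_k(X)$ is close to $1$, this is a relative-error guarantee. The parameter $K\ge1$ bounds the dynamic range.

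\subsubsection{A code with less than one bit per entry}
We use the linear estimator from one-bit sensing \cite{pv}. To send a vector $y$ with a known bound $\|y\|\le\rho$, append a coordinate to obtain $\rho u$ with $\|u\|=1$. Send the signs of $\langle g_i,u\rangle$ for $B$ shared standard Gaussian vectors $g_i$. The receiver computes
\[
\rho\sqrt{\pi/2}\;\frac1B\sum_{i\le B}\operatorname{sign}\langle g_i,u\rangle\,g_i
\]
and drops the added coordinate.

Each summand has the law of $|\langle g,u\rangle|u+(I-uu^T)g$. This is a $1$-Lipschitz image of a Gaussian vector, with mean $\sqrt{2/\pi}\,u$. So the estimate is unbiased. By Gaussian concentration, when $y$ is a matrix the error satisfies the hypothesis of (F3) with $\nu=\pi\rho^2/(2B)$. We call this the \emph{sign code}.

\subsubsection{Construction}
Let $3k\le d\le n$ and $\epsilon\le1/2$. Put
\[
j=\min\{n,\lceil k/\epsilon\rceil\},\qquad l=100j,\qquad B=\Big\lceil\frac{nk^2}{\epsilon d}\Big\rceil,\qquad h=\Big\lfloor\frac{d-k}{2k}\Big\rfloor ,
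\]
and note that $d/5\le hk\le d$. Slice $s$ writes $A_s=H_s+R_s$, where $H_s$ contains the $2k$ leading eigenpairs, and sets $\mu_s=\|R_s\|$. It sends three items.
\begin{enumerate}
\item A matrix $\tilde H_s\succeq0$ of rank at most $2k$ with $\|\tilde H_s-H_s\|_1\le\epsilon(\tr A_s/K+1/S)$.
\item The number $\mu_s$, rounded down to a multiple of $\epsilon/d$.
\item Sign codes of length $B$ for $R_s\Omega$ and $R_s\Psi$, with fresh coins for every code. In each code, $\rho^2$ is the least number $2^il\epsilon/(dS)$, $i\ge0$, that bounds the squared Frobenius norm, and $i$ is sent too. A matrix whose squared Frobenius norm exceeds $100l$ is first replaced by zero.
\end{enumerate}

For the first item, write $H_s=ZZ^T$ with $Z\in\R^{n\times2k}$. Send the least $z=2^iK/S$, $i\ge0$, with $z\ge\tr A_s$. Then send the point $\tilde Z$ nearest to $Z$ in a $\sqrt z\,\epsilon/(4K)$-net of the Frobenius ball of radius $\sqrt z$. The matrix $\tilde H_s=\tilde Z\tilde Z^T$ has trace-norm error at most $z\epsilon/(2K)$, as required, and the net needs at most $(1+8K/\epsilon)^{2nk}$ points. Since $\mu_s\le T_k(X)\le1$, the whole message takes $2B+O(nk\log(K/\epsilon))$ bits.

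The coordinator calls the $h$ slices with the largest reported $\mu_s$ \emph{heavy} (all of them if $S\le h$), and the others \emph{light}. It adds the decoded sketches of the light slices and uses (\ref{mhat}) to estimate $M=\sum_{\rm light}R_s$. Let $P_0$ project onto the $k$ leading eigenvectors of $\widehat M+\sum_{\rm light}\tilde H_s$. The output $P$ projects onto the sum of the range of $P_0$ and the ranges of the heavy $\tilde H_s$. Its rank is at most $k+2kh\le d$.

\subsubsection{Theoretical results}
\begin{Proposition}\label{frobenius}
\emph{(Bits against dimensions)} Let $1\le k\le d$, $K\ge1$, $0<\epsilon\le c$, $n\ge2d/\epsilon$ and $S\ge Cd/k$. The least cost of a one-round protocol that outputs rank at most $d$ and achieves (\ref{goal}) with probability at least $2/3$ is
\[
\Theta\Big(\frac{nk^2}{\epsilon d}+nk\log\frac K\epsilon\Big).
\]
The lower bound also applies to protocols that achieve (\ref{goal}) in expectation.
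\end{Proposition}
\begin{proof}
For the upper bound it is enough to obtain excess error $C\epsilon$ and then rescale $\epsilon$.

\emph{Upper bound for $d<3k$.} Put $\delta=\epsilon/k$. Use $\log(1+x^2)\le2\log(1+x)$ and concavity on the first $k$ eigenvalues, and $\log(1+x^2)\le x$ on the others. This gives
\[
\Phi(A,\delta)\le2k\log(1+K/\epsilon)+k/\epsilon .
\]
Proposition~\ref{round} then yields $\|\widehat A-A\|\le C\delta$ at the stated cost. The $k$ leading eigenvectors of $\widehat A$ have excess error at most $2k\|\widehat A-A\|\le C\epsilon$.

\emph{Upper bound for $d\ge3k$.} We use the construction above. Let $P_*$ be an optimal projector of rank $k$, and put $o_s=\tr A_s(I-P_*)$, so that $\sum_so_s=T_k(X)\le1$. Since $o_s\ge\sum_{i>k}\lambda_i(A_s)$,
\begin{equation}\label{gain}
\tr R_s\le o_s-k\mu_s .
\end{equation}
Let $\mu$ be the largest $\mu_s$ among light slices, or $0$ if there are none. It depends only on the data. Every heavy slice has $\mu_s\ge\mu-\epsilon/d$, and $\sum_s\|\tilde H_s-H_s\|_1\le2\epsilon$. So (\ref{gain}) gives
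\begin{equation}\label{heavy}
\sum_{\rm heavy}\tr A_s(I-P)\le\sum_{\rm heavy}\tr R_s+2\epsilon\le\sum_{\rm heavy}o_s-\frac{d\mu}5+3\epsilon .
\end{equation}

For the light slices,
\[
\E\sum_{\rm light}\|R_s\Omega\|_F^2=l\sum_{\rm light}\|R_s\|_F^2\le l\mu\sum_{\rm light}\tr R_s\le l\mu .
\]
With probability $0.99$, therefore, no light sketch is replaced by zero and $\sum_{\rm light}\rho_s^2\le200l\mu+l\epsilon/d$. The same holds for $\Psi$. By (F3) and $l\le100n$, with probability $0.96$ the two decoded sums are within $\delta\sqrt l$ of $M\Omega$ and $M\Psi$, where
\[
\delta=\frac Ck\sqrt{\epsilon(d\mu+\epsilon)}\ \ge\ \frac\epsilon k .
\]
Since $\tr M\le1$, for $j<n$ we have $\lambda_{j+1}(M)\le1/j\le\delta$ and $\sum_{i>j}\lambda_i(M)^2\le1/j\le l\delta^2$. Lemma~\ref{decode} gives $\|\widehat M-M\|\le C\delta$, with overall probability at least $0.9$.

In that event, replacing $\sum_{\rm light}A_s$ by $\widehat M+\sum_{\rm light}\tilde H_s$ changes its trace against any projector of rank $k$ by at most $Ck\delta+2\epsilon$. Comparing $P_0$ with $P_*$, we obtain
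\begin{equation}\label{light}
\sum_{\rm light}\tr A_s(I-P)\le\sum_{\rm light}o_s+C\sqrt{\epsilon(d\mu+\epsilon)}+4\epsilon .
\end{equation}
Now $C\sqrt{\epsilon(d\mu+\epsilon)}\le(d\mu+\epsilon)/5+2C^2\epsilon$. When (\ref{heavy}) and (\ref{light}) are added, the terms in $\mu$ cancel and the excess error is $O(\epsilon)$.

\emph{Lower bound, first term.} Use the hiding construction with $a=k$ and
\[
S'=\Big\lceil\frac{216\,d}{\gamma k}\Big\rceil,\qquad N_s=N=\Big\lfloor\frac\gamma{216\,\epsilon}\Big\rfloor .
\]
The hypotheses give $S'\le S$ and $N\ge1$. The number of rows is $m=S'kN\le2d/\epsilon\le n$. Divide all rows by $\sqrt{36nm}$. With probability $0.99$ the unscaled matrix of distinct rows has squared norm at most $36n$. We condition on this event, which implies $\|X\|_F\le1$.

Let $G$ contain the unscaled rows other than the copies of $V$. Projecting onto the row space of $V$ shows that $36nm\,T_k(X)\le\|G\|_F^2$. Also $\|GP\|_F^2\le36nd$. Hence
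\[
36nm\big(\|X-XP\|_F^2-T_k(X)\big)\ge S'\|V(I-P)\|_F^2-36nd .
\]
So (\ref{goal}) implies
\[
\|V(I-P)\|_F^2\le36n(d/S'+\epsilon kN)\le\gamma kn/3 .
\]
If (\ref{goal}) holds in expectation then so does this bound, and we apply Markov's inequality. In both cases $\|V(I-P)\|_F^2\le\gamma kn$ with unconditional probability at least $0.6$. Lemma~\ref{hide} gives $b\ge knN/S'\ge c\,nk^2/(\epsilon d)$.

\emph{Lower bound, second term.} Give a single slice the matrix $X=\sqrt{K/(36nk)}\,V$. Then $T_k(X)=0$, and $\|X\|_F^2\le K$ with probability at least $0.99$. Under either form of the guarantee, $\|X-XP\|_F^2\le3\epsilon$ with probability at least $0.6$. A union bound over the outputs, using (\ref{ball}), gives
\[
0.6\le2^b(216\,e\,\epsilon/K)^{nk/4}.
\]
For small $\epsilon$ this yields $b\ge c\,nk\log(K/\epsilon)$.
\end{proof}

Some lower bound on $S$ is necessary. If $S\le d/k$, the coordinator can keep the $k$ leading directions of every slice, and the first term disappears.

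\subsubsection{Lazy SPCA without truncation}
The preceding protocol needs local eigendecompositions. At $d\approx k/\sqrt\epsilon$, the additive sketch (\ref{sketch}) already suffices. The familiar bound on the relative excess error of stochastic PCA is $k/(l-k-1)$ \cite{hmt}. For projection onto the range of $Y$, that quantity is essentially squared.

\begin{Proposition}\label{lazyfrob}
Let $p=l-k\ge2$, and let $P$ project onto the range of $A\Omega$. Then
\[
\E\|X-XP\|_F^2\le\Big(1+\frac{\pi k^2}{32\,p(p-1)}\Big)T_k(X).
\]
\end{Proposition}
\begin{proof}
If $\rank A\le l$, the error vanishes almost surely. Otherwise, by rotation invariance and after deleting null coordinates, assume $A=\diag(\Lambda_1,\Lambda_2)\succ0$, where $\Lambda_1$ holds the $k$ largest eigenvalues $\lambda_1,\dots,\lambda_k$. Put $T=\tr\Lambda_2$. The excess error is a loss minus a gain:
\[
\|X-XP\|_F^2-T=\sum_{i\le k}\lambda_i(1-P_{ii})-\sum_{i>k}\lambda_iP_{ii}.
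\]
Split the rows of $\Omega$ into $\Omega_1$ and $\Omega_2$ in the same way. Given $\Omega_1$, applying $\Omega_2$ to an orthonormal basis of $\ker\Omega_1$ gives independent standard Gaussian vectors $g_1,\dots,g_p$, which are independent of $\Omega_2\Omega_1^+$. The range of $P$ contains each $(0,\Lambda_2g_t)$. Let $Q_t$ project onto the orthogonal complement of $\Lambda_2g_1,\dots,\Lambda_2g_t$. The numbers $\rho_t=\tr(Q_t\Lambda_2^2)$ decrease with $t$. Put $\rho=\E\rho_p$.

\emph{Loss.} For $i\le k$, the range of $P$ contains $(\lambda_ie_i,y_i)$, where $y_i=Q_p\Lambda_2\Omega_2\Omega_1^+e_i$. Hence
\[
\lambda_i(1-P_{ii})\le\frac{\lambda_i\|y_i\|^2}{\lambda_i^2+\|y_i\|^2}\le\frac{\|y_i\|}2 .
\]
The inverse Wishart formula $\E(\Omega_1\Omega_1^T)^{-1}=I/(p-1)$ gives $\E\|y_i\|^2=\rho/(p-1)$. So the expected loss is at most $\frac k2\sqrt{\rho/(p-1)}$.

\emph{Gain.} By Gram--Schmidt, the gain is at least $\sum_{t\le p}w_t^T\Lambda_2w_t/\|w_t\|^2$, where $w_t=Q_{t-1}\Lambda_2g_t$. Condition on $Q=Q_{t-1}$, and write $w=w_t$ and $D=Q\Lambda_2Q$. Two applications of the Cauchy--Schwarz inequality give
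\[
\E\frac{w^TDw}{\|w\|^2}\ge\E\frac{\|w\|^2}{w^TD^+w}\ge\frac{(\E\|w\|)^2}{\E\,w^TD^+w}.
\]
The matrix $\Pi=\Lambda_2^{1/2}QD^+Q\Lambda_2^{1/2}$ is an orthogonal projector, so the denominator equals $\tr(\Lambda_2\Pi)\le T$. For the numerator, $\|w\|^2$ has the law of $\rho_{t-1}\sum_ia_iz_i^2$, with $z_i$ standard Gaussian, $a_i\ge0$ and $\sum_ia_i=1$. Since $(\sum_ia_iz_i^2)^{1/2}\ge\sum_ia_i|z_i|$, we get $(\E\|w\|)^2\ge2\rho_{t-1}/\pi$. So the expected gain is at least $2p\rho/(\pi T)$.

The expected excess error is therefore at most
\[
\max_{\rho\ge0}\Big(\frac k2\sqrt{\frac\rho{p-1}}-\frac{2p\rho}{\pi T}\Big)=\frac{\pi k^2T}{32\,p(p-1)}.\qedhere
\]
\end{proof}

Thus $l=k+1+\lceil k/\sqrt\epsilon\,\rceil$ columns achieve (\ref{goal}) in expectation, using $nl$ numbers per slice. Under the hypotheses of Proposition~\ref{frobenius}, every one-round protocol with that accuracy and output dimension $l$ needs $\Omega(nl)$ bits.

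\section{ALGORITHMS}

Table~\ref{algs} summarizes the two optimal protocols. Algorithm~1 depends on the spectrum only through the single number $\phi$. Its first step can be skipped when $S\ge\sqrt n$, since then $\Phi(A,\delta)\le\Phi_S+1\le\phi$. We have optimized communication only, and make no claim about the time needed to index $Z_s$ or to search a net.

\begin{table}[h]
\centering
\caption{One-round protocols of optimal cost}\label{algs}
\begin{tabular}{p{.45\linewidth}p{.45\linewidth}}
\toprule
{\bf Algorithm 1:} \emph{Spectral error} & {\bf Algorithm 2:} \emph{Frobenius error, $d\ge3k$}\\
\midrule
\emph{Each slice} & \emph{Each slice}\\
1) Discard local eigenvalues at most $2\delta/S$. & 1) Send the $2k$ leading eigenpairs, rounded.\\
2) Form two lazy sketches. & 2) Send the norm of the remainder, rounded.\\
3) Round and send them, using (\ref{grid}) with $\phi=3\Phi_S$. & 3) Send sign codes of two lazy sketches of the remainder.\\
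\emph{Coordinator} & \emph{Coordinator}\\
4) Add the sketches and apply (\ref{mhat}). & 4) Keep the directions sent by the $h$ heavy slices.\\
5) Keep the $k$ leading eigenvectors. & 5) Add $k$ directions estimated from the light slices.\\
\bottomrule
\end{tabular}
\end{table}

\section{Examples}

\subsection{One strong direction}
Let $\lambda=(R,1,\dots,1)$ with $R$ large, let $k=1$, and ask for squared spectral error equal to a small fixed fraction of $R$. By Proposition~\ref{spectral}, the cost is $\Theta(n)$ while $S\le cR$, and it is $\Theta(n+n^2/R^2)$ once $S\ge R$. So the order $n^2/R^2$ in \cite{px} is attained in one round, and it sets in when the number of slices reaches the spectral ratio. The Frequent Directions guarantee calls for $n^2/R$ numbers on this spectrum.

\subsection{Polynomial decay}
Let $\lambda_i=i^{-a}$, $\delta\le1$ and $n\ge(S/\delta)^{1/a}$. Summing (\ref{phi}) gives, up to constants depending on $a$,
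\[
\Phi_S(\lambda,\delta)\asymp\delta^{-1/a}\times
\begin{cases}
1 & a>1/2,\\
\log(2S) & a=1/2,\\
S^{1/a-2} & 0<a<1/2 .
\end{cases}
\]
For $a>1/2$, each slice of a distributed dataset sends no more, up to a constant, than one machine holding all the data would have to send. For slower decay, the cost grows polynomially with the number of slices.

\section{Conclusion}
We have characterized the cost of one-round PCA up to absolute constants, for every bound on the spectrum in the spectral norm and across output dimensions in the Frobenius norm. In the spectral norm, Lazy SPCA is optimal up to the word length when there are many slices, and a rounded version is optimal in bits for any number of slices. In the Frobenius norm, bits and output dimensions can be exchanged at a fixed product, and Lazy SPCA attains the balanced point up to the word length. The sharp constants remain open. So does the bit cost when summaries must be rounded again at every node of a deep merge tree.

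\end{document}
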